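\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\countop}{\mathsf{count}}

\title{Tight Bounds for Evidence-Oblivious Splitting of Recursive Components in \textsc{Monir}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel evaluation of \textsc{Monir} compliance rule bases passes each strongly connected dependency component to the solver whole, whatever the target batch cost. This paper determines the worst-case price of splitting such a component. We consider plans that are fixed before the evidence is seen and that saturate batches of at most $\beta$ of the component's $N$ rules, with disjoint batches running in parallel. For all $1\leq\beta<N$, the worst case over admissible rule bases is $\Theta(N-\beta)$ rounds, $\Theta(N(N-\beta)/\beta)$ solver calls, and $\Theta(N(N-\beta))$ loaded rules. One component with bodies of bounded size attains the lower bounds for every $\beta$, on conflict-free evidence and against randomized plans. The proof constructs bounded-degree graphs in which, for every $k$, any sequence of at most $\gamma k$ vertex sets of size $k$ is visited in order by a simple path, where $\gamma>0$ is an absolute constant.
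\end{abstract}

\section{Introduction}
\label{sec:introduction}

A compliance model is written once and then evaluated against many bodies of evidence. It is therefore attractive to plan its execution from the rules alone. The \textsc{Monir} backend of \citet{monir} does so. It groups the strongly connected components of the dependency graph into batches with a target cost $\beta$, saturates each batch by a solver call, and merges the results. Components are never divided, so a large recursive component can exceed the target by any amount.

Correctness does not force this restriction. A component of an admissible rule base behaves monotonically, so its pieces may be saturated repeatedly until nothing changes. The question is how many repetitions the best plan needs. Each call runs to a fixed point and may follow an arbitrarily long derivation. One might expect a few well-chosen calls to suffice when each holds $99\%$ of the component.

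Fixed update orders have been studied for steps that process one node or one edge. \citet{kennedy} introduced node listings for data-flow analysis, and \citet{mt} gave bounded-degree graphs whose listings have quadratic length. For randomized non-adaptive shortest-path relaxation, \citet{eppstein} proved an $\Omega(n^2/\log n)$ bound on sparse graphs and asked whether it can be improved. Cubic bounds on complete graphs appear in the work of \citet{hukozma} and \citet{frisk}. These results do not settle the case of saturating calls. Simulating such a call by single updates costs a further factor of $\beta$. A quadratic bound for single updates thus gives only $\Omega(N^2/\beta)$ loaded rules, which is trivial for $\beta=\Omega(N)$.

To defeat a plan, the evidence must force a derivation that passes, in order, through a rule omitted by each call. Eppstein chooses the elements to be visited first and joins them through a routing network, which costs a logarithmic factor. Disjoint-path routing in expanders \citep{aloncapalbo} has the same limitation. We instead leave the choice within each omitted set to a random path. The main difficulty is to do this when the omitted sets are a vanishing fraction of the component.

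We prove two results.
\begin{enumerate}
\item There are $N$-vertex graphs of bounded degree in which, for every $k$, a random simple path visits any given sequence of at most $\gamma k$ sets of size $k$ in order, except with probability $2^{-\gamma k}$ (Theorem~\ref{thm:ordered}). The number of sets is optimal up to the constant $\gamma$, even among complete graphs.
\item For evidence-oblivious plans with batches of at most $\beta<N$ rules, the worst-case numbers of rounds, calls, and loaded rules are $\Theta(N-\beta)$, $\Theta(N(N-\beta)/\beta)$, and $\Theta(N(N-\beta))$ (Corollary~\ref{cor:tight}). The lower bounds persist under randomization, and when the scheduler may learn a sufficiently small constant multiple of $N-\beta$ bits about the evidence (Theorem~\ref{thm:lower} and Corollary~\ref{cor:feedback}).
\end{enumerate}
In particular, oblivious batches holding $99\%$ of a component can need $\Omega(N)$ calls, where the undivided component needs one. The bounds concern the scheduling of the given rules. They do not apply to rewriting the rule base or to schedulers with unrestricted access to the evidence. The constants are far from practical and have not been optimized.

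\section{Preliminaries}
\label{sec:preliminaries}

This section recalls the part of \textsc{Monir} that we need and states three classical facts about graphs.

\subsection{Support Semantics and Dependency Components}

We follow the June 2026 version of \citet{monir}. A \emph{configuration} $\Gamma=\langle S,D\rangle$ consists of support bits and diagnostic records. Configurations are ordered by componentwise inclusion, written $\sqsubseteq$.

An atom $p$ is \emph{positive} if $(+,p)\in S$ and \emph{negative} if $(-,p)\in S$. It may be both or neither, and $\neg$ exchanges the two readings. The condition $\top$ is positive only. A conjunction is positive if both conjuncts are, and negative if either is. If $s^+$ arguments of $\countop_{[l,u]}(\ell_1,\ldots,\ell_m)$ are positive and $s^-$ are negative, then the count is
\[
\text{positive iff } l\leq s^+\leq u,
\qquad
\text{negative iff } s^+>u \text{ or } m-s^-<l.
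\]
The count is \emph{upper-bounded} if $u<m$.

A transition for a set $Q$ of factual rules applies all rules $\kappa\leadsto\ell$ of $Q$ simultaneously. A rule makes $\ell$ positive if $\kappa$ is positive, makes $\ell$ negative if $\kappa$ is negative, and adds a $\mathsf{flow}$ record if $\kappa$ is both. The transition then adds $\mathsf{conf}(p)$ for each $p$ that has both bits. A configuration containing all such $\mathsf{conf}$ records is \emph{conflict-closed}. Repeating the transition from $\Gamma$ until nothing changes gives $\Sat_Q(\Gamma)$.

The dependency graph has an edge from $q'$ to $q$ when $q$ reads a carrier written by $q'$. Factual rules write their head atoms, and normative rules write only internal carriers. An edge is \emph{critical} if it arises from an internal carrier or from an atom in an upper-bounded count of $q$. A rule base is \emph{admissible} iff no directed cycle contains a critical edge. A \emph{component} is a strongly connected component of this graph.

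Our examples have a single normative rule $\top\Rightarrow\mathsf O(\tau)$. Suppose that the factual rules leave no diagnostics and that $\tau$ is not negative. Once the normative rule has been evaluated, the reference policy $\Pi_0$ returns $\{\mathsf{compliant}\}$ if $\tau$ is positive and $\{\mathsf{undetermined}\}$ otherwise.

\subsection{Expanders, Euler Circuits, and Graph Cubes}

Write $J$ for the square matrix whose rows are all the uniform distribution, and $\|\cdot\|$ for the spectral norm.
\begin{description}
\item[(F1)] For every perfect square $q$ there is an $8$-regular multigraph $X_q$ on $q$ vertices, with loops allowed, whose symmetric random-walk matrix $W$ satisfies $\|W-J\|\leq 5\sqrt2/8$ (\citealp{gg}; see \citealp[Theorem~8.2]{hlw}). In particular, $X_q$ is connected. We regard it as a directed multigraph with adjacency matrix $8W$ and $8q$ arcs.
\item[(F2)] A strongly connected directed multigraph in which each vertex $v$ has in-degree and out-degree $d_v\geq1$ has at least $\prod_v(d_v-1)!$ Euler circuits, counted as cyclic sequences of arcs. This follows from the BEST theorem \citep{best}.
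\item[(F3)] The \emph{cube} of a graph joins distinct vertices at distance at most three. In the cube of a connected graph, any two distinct vertices are the ends of a Hamiltonian path \citep{sekanina,karaganis}.
\end{description}

\section{Batch Plans}
\label{sec:plans}

This section extends the batching scheme of \textsc{Monir} to the inside of a component and gives the upper bound. Throughout, $C$ is a component with $N\geq2$ rules in an admissible rule base, and $1\leq\beta<N$ is an integer.

\subsection{Plans and Cost Measures}

\begin{definition}[$\beta$-plan]
\label{def:plan}
A \emph{batch} is a nonempty subset of $C$ with at most $\beta$ rules. A \emph{round} is a nonempty family of pairwise disjoint batches $Q_1,\ldots,Q_t$. It replaces the current configuration $\Gamma$ by
\[
\textsc{Merge}\bigl(\Sat_{Q_1}(\Gamma),\ldots,\Sat_{Q_t}(\Gamma)\bigr),
\]
where \textsc{Merge} takes the union and closes it under conflicts. A \emph{$\beta$-plan} is a finite sequence of rounds. It is \emph{correct on} $\Gamma_0$ if its execution from $\Gamma_0$ ends in $\Sat_C(\Gamma_0)$. It is \emph{correct} if this holds for every conflict-closed $\Gamma_0$.
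\end{definition}

Each occurrence of a batch is one \emph{call}. The \emph{load} $\Lambda$ of a plan is the sum of the batch sizes over all calls. A plan of load $\Lambda$ has at least $\Lambda/N$ rounds and at least $\Lambda/\beta$ calls.

Batch size is the cost estimate of \citet{monir} in the absence of numeric handlers. A plan may depend arbitrarily on the rule base, and its batches may change from round to round. Like the procedure \textsc{PlanBatches} of that paper, it does not depend on the evidence.

\subsection{Monotonicity and Round-Robin Saturation}

Fix a conflict-closed $\Gamma_0$. Let $\mathcal L$ be the set of configurations above $\Gamma_0$ whose additional support bits concern only head atoms of $C$.

\begin{lemma}[Monotonicity inside a component]
\label{lem:monotone}
All rules of $C$ are factual. If $Q\subseteq Q'\subseteq C$ and $\Gamma\sqsubseteq\Gamma'$ lie in $\mathcal L$, then $\Sat_Q(\Gamma)\sqsubseteq\Sat_{Q'}(\Gamma')$, and both lie in $\mathcal L$.
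\end{lemma}

\begin{proof}
Every edge inside $C$ lies on a cycle and is therefore not critical. Each rule of $C$ has an outgoing edge inside $C$, and every edge leaving a normative rule is critical. Hence the rules are factual, and their transitions preserve $\mathcal L$.

No head atom of $C$ occurs in an upper-bounded count of a rule of $C$. Such counts thus have constant readings on $\mathcal L$. A count with $u=m$ is positive iff $s^+\geq l$ and negative iff $s^->m-l$. It follows that all readings of bodies persist under $\sqsubseteq$ within $\mathcal L$. One transition is therefore monotone in the rule set and in the configuration. Iterating proves the claim.
\end{proof}

The upper bound is the usual argument for iterating monotone operators.

\begin{proposition}[Round-robin plan]
\label{prop:upper}
The component $C$ has a correct $\beta$-plan with $4(N-\beta)+2$ rounds, each consisting of $\lceil N/\beta\rceil$ calls and having load $N$.
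\end{proposition}

\begin{proof}
Partition $C$ into $\lceil N/\beta\rceil$ batches, one of which, $Q_0$, has exactly $\beta$ rules. Use this partition in every round. By Lemma~\ref{lem:monotone}, every configuration reached is below $\Sat_C(\Gamma_0)$.

Call a round \emph{quiet} if it adds no bit to a head atom of a rule outside $Q_0$. There are at most $2(N-\beta)$ such bits, so some two consecutive rounds are quiet. In the first of them only $Q_0$ adds bits. The resulting support set is therefore closed under $Q_0$. In the second, neither $Q_0$ nor any other batch adds a bit. That round evaluates every rule on a support set closed under $C$, so it also records all diagnostics of that set. Its result $\Gamma$ is $C$-saturated, and Lemma~\ref{lem:monotone} gives $\Sat_C(\Gamma_0)\sqsubseteq\Sat_C(\Gamma)=\Gamma$.
\end{proof}

\section{Ordered Visits in Bounded-Degree Graphs}
\label{sec:graphs}

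This section constructs the graphs behind the lower bound. We first treat target sets of constant density. We then contract sparse targets to dense ones and combine the two steps in a single graph.

\begin{definition}[Ordered visit]
A sequence $v_1,\ldots,v_L$ \emph{visits $F_1,\ldots,F_T$ in order} if there are indices $i_1<\cdots<i_T$ with $v_{i_j}\in F_j$ for all $j$.
\end{definition}

The sets $F_j$ may overlap or coincide. A simple path can visit at most $k$ copies of one set of size $k$ in order, whatever the graph.

\subsection{Dense Targets}

A random walk on an expander rarely avoids dense sets \citep{aks}, but a walk of linear length is almost never simple. We choose a graph in which simplicity is much more likely than avoidance, and then condition on it.

\begin{lemma}[Visiting dense sets]
\label{lem:dense}
For every $\alpha\in(0,1)$ there are a power of four $b$ and a constant $\delta>0$ with the following property. For each power of four $m\geq b$ there are a graph $K_m$ on $m$ vertices of maximum degree at most $8b$ and a distribution on its simple paths. For any sets $B_1,\ldots,B_T$ with $T\leq\delta m$ and all $|B_j|\geq\alpha m$, the random path visits them in order except with probability at most $e^{-\delta m}$.
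\end{lemma}

\begin{proof}
Put $\eta=\alpha/160$. Choose an integer $s\geq1$ with $\ln(8s+1)\leq\eta s$ and a power of four $b\geq16s/\eta$. Choose $\theta\in(0,1/2]$ whose binary entropy, in natural units, is at most $\eta$. Let $q=m/b$ and $L=8sq$, and let $W$ be the matrix of $X_q$.

The graph $K_m$ has vertex set $[q]\times[b]$. Distinct vertices $(u,i)$ and $(u',i')$ are adjacent iff $W(u,u')>0$. Let $u_0,\ldots,u_L$ be the random walk on $X_q$ with a uniform start. Put $z_t=(u_t,i_t)$ for $1\leq t\leq L$, where the $i_t\in[b]$ are independent and uniform. Then $(z_t)$ is the stationary chain with matrix $\widehat W=W\otimes J$, and $\|\widehat W-J\|\leq9/10$. Our distribution is that of $z_1,\ldots,z_L$ conditioned on these vertices being distinct.

\emph{Probability of the condition.}
Call the walk on $X_q$ \emph{balanced} if it uses every arc exactly $s$ times. Replace each arc by $s$ labelled copies. By (F2), the resulting multigraph has at least $((8s-1)!)^q$ Euler circuits, and each can be started at $L$ places. Forgetting the labels is $(s!)^{8q}$-to-one. There are $q8^L$ equally likely walks, and $L\geq q$. Hence
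\[
\Pr[\text{balanced}]
\geq\left(\frac{(8s)!}{8s\,(s!)^8\,8^{8s}}\right)^{q}
\geq(8s+1)^{-8q}
\geq e^{-\eta L}.
\]
The second inequality holds because $(8s)!/(s!)^8$ is the largest of at most $(8s+1)^7$ multinomial coefficients that sum to $8^{8s}$.

In a balanced walk, each vertex occurs exactly $8s$ times among $u_1,\ldots,u_L$. Given such a walk, the $z_t$ are distinct with probability at least $(1-8s/b)^L\geq e^{-\eta L}$. The condition therefore has probability at least $e^{-2\eta L}$.

\emph{Probability of failure.}
Let $1\leq T\leq\theta L$, and consider the unconditioned chain. Scan it from left to right. Call time $t$ a \emph{hit} if $z_t\in B_{j+1}$, where $j<T$ is the number of earlier hits. If the chain does not visit the sets in order, its set $I$ of hits has fewer than $T$ elements. There are at most $e^{\eta L}$ such sets $I$.

Fix one. For $t\notin I$, it determines a set $B_{j(t)}$ that $z_t$ must avoid. Let $M_t$ be the coordinate projection onto the complement of $B_{j(t)}$ for $t\notin I$, and the identity for $t\in I$. Let $\mathbf e$ be the unit vector with all entries $m^{-1/2}$. Since $M_t^2=M_t$, the probability that the set of hits is $I$ is at most
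\[
\mathbf e^{\mathsf T}M_1\widehat WM_2\cdots\widehat WM_L\mathbf e
\leq\prod_{t=1}^{L-1}\|M_t\widehat WM_{t+1}\|.
\]
Every factor is at most $1$. Write $\widehat W=\frac1{10}J+\frac9{10}E$, so that $\|E\|\leq1$. For $t\notin I$ we have $\|M_tJ\|\leq\sqrt{1-\alpha}\leq1-\alpha/2$, and the corresponding factor is at most $1-\alpha/20$. There are at least $L-T\geq L/2$ such factors. The product is thus at most $e^{-\alpha L/40}=e^{-4\eta L}$.

Summing over $I$ bounds the failure probability by $e^{-3\eta L}$. After conditioning it is at most $e^{-\eta L}$. As $L=8sm/b$, we may take $\delta=8s\min\{\theta,\eta\}/b$.
\end{proof}

\subsection{Random Contraction of Sparse Targets}

The next structure is a tower of shrinking levels, as in recursive constructions of superconcentrators \citep{pippenger}. Those networks route each set along its own system of paths. Here one forest must serve many sets at once. We draw it at random and let the expansion improve with the level, so that the losses are summable.

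\begin{definition}[Tower and parent map]
\label{def:tower}
Let $R=2^{20}$ and $n=R^H$. The \emph{tower} has disjoint levels $V_0,\ldots,V_H$ of sizes $n_h=n/R^h$. For $h<H$, identify $V_h$ with the vertices of $X_{n_h}$, and let $W_h$ be the $6(h+14)$-th power of its walk matrix. Fix an $R$-to-one map $\pi_h:V_h\to V_{h+1}$. Join $v\in V_h$ to $\pi_h(u)$ whenever $W_h(v,u)>0$.

Independently for each $h<H$ and $v\in V_h$, draw $u$ from the distribution $W_h(v,\cdot)$ and call $p(v)=\pi_h(u)$ the \emph{parent} of $v$. The $g$-fold iterate $p^g$ maps $V_0$ to $V_g$.
\end{definition}

Since $(5\sqrt2/8)^6<1/2$, we have $\|W_h-J\|\leq2^{-h-14}$. Each row of $W_h$ has at most $2^{18(h+14)}$ nonzero entries. The number of edges of the tower is therefore at most
\[
\sum_{h\geq0}n\,2^{-20h}\,2^{18(h+14)}=O(n).
\]

\begin{lemma}[Contraction preserves small sets]
\label{lem:contraction}
Let $0\leq g\leq H$, and let $A\subseteq V_0$ have size $a\leq n_g/16$. Then
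\[
\Pr\bigl[\,|p^g(A)|\leq a/2\,\bigr]\leq2^{-a/8}.
\]
\end{lemma}

\begin{proof}
Put $A_h=p^h(A)$. For $h=0,\ldots,g-1$ in turn, reveal the parents of the elements of $A_h$ in a fixed order. A step is a \emph{collision} if its parent was already obtained in an earlier step. The total number of collisions is $Z=a-|A_g|$. Let $\xi_v$ be the probability that the step for $v$ is a collision, conditional on all earlier steps.

Let $U_h=\pi_h^{-1}(A_{h+1})$, so that $|U_h|\leq Ra$. The parents revealed at level $h$ before $v$ all belong to $A_{h+1}$. In every outcome, therefore, $\xi_v\leq\sum_{u\in U_h}W_h(v,u)$ for $v\in A_h$. The spectral bound gives
\[
\sum_{v\in A_h}\xi_v
\leq\frac{|A_h||U_h|}{n_h}+2^{-h-14}\sqrt{|A_h||U_h|}
\leq\frac{a^2}{n_{h+1}}+2^{-h-4}a.
\]
Summing over $h<g$ shows that, in every outcome,
\[
\sum_v\xi_v\leq\frac{2a^2}{n_g}+\frac a8\leq\frac a4.
\]

Start a product at $1$. At the step for $v$, multiply it by $2/(1+\xi_v)$ after a collision and by $1/(1+\xi_v)$ otherwise. This is a martingale with boundedly many steps. Its final value is $2^Z/\prod_v(1+\xi_v)\geq2^Ze^{-a/4}$, so $\mathbb E[2^Z]\leq e^{a/4}$. Markov's inequality yields $\Pr[Z\geq a/2]\leq e^{a/4}2^{-a/2}\leq2^{-a/8}$.
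\end{proof}

\subsection{Targets of Every Size}

The two lemmas handle target sets inside $V_0$, in a graph of unbounded degree. It remains to bound the degree and to allow targets anywhere, including on the vertices that we add.

\begin{theorem}[Ordered visits at all scales]
\label{thm:ordered}
There are constants $\Delta$ and $\gamma>0$ such that, for every $N$, some connected $N$-vertex graph $G_N$ of maximum degree at most $\Delta$ has the following property. For each $1\leq k\leq N$ there is a distribution on simple paths of $G_N$ such that any vertex sets $F_1,\ldots,F_T$ with $T\leq\gamma k$ and all $|F_j|\geq k$ are visited in order with probability at least $1-2^{-\gamma k}$.
\end{theorem}

\begin{proof}
Take $b$ and $\delta$ from Lemma~\ref{lem:dense} for $\alpha=1/(32R)$. Let $k_0$ be a sufficiently large constant. We will choose $\gamma\leq1/k_0$, so that $k<k_0$ forces $T=0$ and there is nothing to prove. For $N<k_0$, let $G_N$ be a path. Assume from now on that $N\geq k\geq k_0$.

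\emph{The graph.}
For a power $n$ of $R$, take the tower and place a copy of $K_{n_h}$ on each level with $n_h\geq b$. The result has $O(n)$ vertices and edges. Replace each vertex $v$ by a path $Y_v$ with $\max\{1,\deg v\}$ nodes, attaching the edges at $v$ to different nodes. This gives a graph $G'$ of maximum degree at most three. Its node set $Y$ satisfies $|Y|\leq c_1n$ for an absolute integer constant $c_1$. For every $z\in V_0$, fix a node $z^*\in Y_z$.

Let $n$ be the largest power of $R$ with $2c_1n\leq N$, and put $d=2c_1R$. Then $N<dn$. In a set $V$ of $N$ vertices, designate two \emph{copies} of each $y\in Y$, all distinct. Also fix an \emph{anchor map} $\sigma:V\to V_0$ whose fibres have size at most $d$. Define a graph $G''$ on $V$, omitting loops, as follows.
\begin{enumerate}
\item For each edge $yy'$ of $G'$, join both copies of $y$ to both copies of $y'$.
\item Join each $v\in V$ to both copies of $\sigma(v)^*$.
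\end{enumerate}
Its maximum degree is at most $d+8$. Let $G_N$ be the cube of $G''$, with the edges of an arbitrary spanning path added to ensure connectivity. This graph has bounded degree and does not depend on $k$.

\emph{The random path.}
Put $a=\lfloor k/(16d)\rfloor$. Then $16a\leq n$. For large $k_0$ we also have $16a\geq b$ and $a\geq k/(32d)$. Let $g$ be the largest level with $n_g\geq16a$. Since $n_H=1$, we have $g<H$ and
\[
b\leq16a\leq n_g<16Ra.
\]
Make three independent random choices.
\begin{enumerate}
\item For each $y\in Y$, toss a fair coin to declare one of its copies \emph{active}. All vertices of $V$ that are not active are \emph{free}.
\item Draw the parent map $p$.
\item Draw a simple path $u_1,\ldots,u_L$ in the copy of $K_{n_g}$ on $V_g$, as in Lemma~\ref{lem:dense}.
\end{enumerate}
For $u\in V_g$, consider the tree formed by $u$ and its descendants under $p$. Let $Z_u$ consist of the active copies of the nodes of $Y_v$ for all $v$ in this tree, together with all free vertices $w$ such that $p^g(\sigma(w))=u$.

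The sets $Z_u$ are nonempty and pairwise disjoint. Each is connected in $G''$. Indeed, its active vertices are connected through the paths $Y_v$ and the parent edges. Each of its free vertices $w$ is adjacent to the active copy of $\sigma(w)^*$, which also lies in $Z_u$.

For $t<L$, the edge $u_tu_{t+1}$ gives an edge of $G''$ from some $e_t\in Z_{u_t}$ to some $f_{t+1}\in Z_{u_{t+1}}$. Choose $f_1\in Z_{u_1}$ and $e_L\in Z_{u_L}$ arbitrarily. If $e_t=f_t$ and $|Z_{u_t}|\geq2$, replace $e_t$ by one of its neighbours in $Z_{u_t}$. For $t<L$, it is still within distance two of $f_{t+1}$. By (F3), or trivially for a singleton, $G_N$ contains a path from $f_t$ to $e_t$ with vertex set exactly $Z_{u_t}$. Concatenating these paths gives a simple path $P$ that lists all of $Z_{u_1}$, then all of $Z_{u_2}$, and so on. The distribution of $P$ does not depend on the target sets.

\emph{The failure probability.}
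Fix $F_1,\ldots,F_T$ of size at least $k$, with $T\leq\min\{k,\delta a\}$. Each $F_j$ contains at least $k/d$ vertices with distinct anchors. Whenever two of them are copies of the same node, discard one. At least $k/(2d)\geq8a$ vertices remain. They are free independently, each with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of them are free, except with probability at most $e^{-a}$. In that case, let $A_j\subseteq V_0$ consist of the anchors of $a$ of these free vertices, selected by a fixed rule from the coins alone.

Put $B_j=p^g(A_j)$. By Lemma~\ref{lem:contraction}, except with probability at most $2^{-a/8}$,
\[
|B_j|>a/2>n_g/(32R)=\alpha n_g.
\]
Moreover, $Z_u$ meets $F_j$ for every $u\in B_j$.

Condition on coins and parents for which all $B_j$ are defined and this large. By Lemma~\ref{lem:dense}, the path $u_1,\ldots,u_L$ visits $B_1,\ldots,B_T$ in order, except with probability at most $e^{-\delta n_g}\leq e^{-\delta a}$. When it does, $P$ visits $F_1,\ldots,F_T$ in order. The total failure probability is at most
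\[
k\bigl(e^{-a}+2^{-a/8}\bigr)+e^{-\delta a}.
\]
Since $a\geq k/(32d)$, this is at most $2^{-\gamma_0k}$ for a constant $\gamma_0>0$, provided $k_0$ is large enough. Take $\gamma=\min\{\gamma_0,\delta/(32d),1/k_0\}$.
\end{proof}

\section{Lower Bounds for Split Saturation}
\label{sec:lower}

This section turns $G_N$ into a rule base, proves the matching lower bound, and extends it to schedulers with limited information about the evidence.

\subsection{Approval Rule Bases}

In the following rule base, an item is approved once each neighbouring item is approved or has been waived for it. The single obligation requires all items to be approved.

\begin{definition}[Approval rule base]
\label{def:approval}
For $N\geq2$, the rule base $\mathcal B_N$ has an atom $x_v$ for each vertex of $G_N$ and an atom $w_{uv}$ for each ordered pair of adjacent vertices. Its rules are
\[
\rho_v:\ \bigwedge_{u\text{ adjacent to }v}\countop_{[1,2]}(x_u,w_{uv})\leadsto x_v
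\quad\text{for each vertex }v,
\qquad
r:\ \top\Rightarrow\mathsf O\Bigl(\bigwedge_v x_v\Bigr).
\]
For a simple path $P=v_1,\ldots,v_L$, the \emph{path evidence} $\Gamma_P$ makes each $w_{v_iv_{i+1}}$ negative only and every other $w_{uv}$ positive only. It contains no further bits and no diagnostics.
\end{definition}

There are no critical edges, so $\mathcal B_N$ is admissible. Since $G_N$ is connected, the rules $\rho_v$ form one component $C_N$. Each of their bodies has at most $2\Delta$ literals. When a plan for $C_N$ has been executed, $r$ is evaluated and $\Pi_0$ is applied.

\begin{lemma}[Execution on path evidence]
\label{lem:execution}
Let $P$ be a simple path in $G_N$.
\begin{enumerate}
\item The reference verdict on $\Gamma_P$ is $\{\mathsf{compliant}\}$. A plan yields this verdict if it is correct on $\Gamma_P$, and yields $\{\mathsf{undetermined}\}$ otherwise.
\item Let $Q_1,\ldots,Q_T\subseteq C_N$ and $F_j=\{v\mid\rho_v\notin Q_j\}$. If $P$ visits $F_1,\ldots,F_T$ in order, then some $x_v$ is unsupported after saturating $Q_1,\ldots,Q_T$ successively from $\Gamma_P$.
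\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=v_1,\ldots,v_L$. A conjunct of $\rho_v$ is negative only when both $x_u$ and $w_{uv}$ are negative. By induction, no $x_v$ ever becomes negative, and no diagnostic arises. The body of $\rho_{v_{i+1}}$ is positive iff $x_{v_i}$ is positive. All other bodies are positive from the start. Thus $\Sat_{C_N}(\Gamma_P)$ adds exactly the bits $(+,x_v)$ for all $v$. A plan is correct on $\Gamma_P$ iff it adds all these bits, that is, iff it makes the target of $r$ positive. This proves the first claim.

The second claim is immediate for $T=0$. Otherwise, let $i_1<\cdots<i_T$ witness the visit. We show that after the $j$-th saturation all $x_{v_i}$ with $i\geq i_j$ are unsupported. They are unsupported before it, initially or by induction. The only rule with head $x_{v_{i_j}}$ is absent from $Q_j$, so this atom stays unsupported. Each later atom on the path waits for its predecessor and therefore stays unsupported as well.
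\end{proof}

\subsection{Load, Calls, and Rounds}

\begin{theorem}[Lower bound for oblivious plans]
\label{thm:lower}
There is a constant $c>0$ with the following property. For all $1\leq\beta<N$ there is a distribution on path evidence for $\mathcal B_N$ under which every $\beta$-plan for $C_N$ of load at most $cN(N-\beta)$ yields the reference verdict with probability at most $2^{-c(N-\beta)}$.
\end{theorem}

\begin{proof}
Let $c=\gamma/10$ and $k=\lceil(N-\beta)/2\rceil$. Then $\beta\leq N-k$ and $k\leq N/2$. Draw $P$ from the distribution of Theorem~\ref{thm:ordered} for this $k$, and use $\Gamma_P$.

Fix a plan of load $\Lambda\leq cN(N-\beta)$. If $\Lambda<N$, some rule is never evaluated and the plan fails on every $\Gamma_P$. Assume that $\Lambda\geq N$.

List the calls round by round. Cut the list greedily into maximal consecutive blocks of load at most $N-k$; a single call always fits. Any two consecutive blocks have combined load greater than $N-k\geq N/2$. The number $T$ of blocks therefore satisfies
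\[
T\leq\frac{4\Lambda}{N}+1\leq\frac{5\Lambda}{N}\leq5c(N-\beta)\leq\gamma k.
\]

Let $Q_j$ be the union of the batches in the $j$-th block. By Lemma~\ref{lem:monotone}, performing the calls of a round successively can only enlarge the result. By the same lemma, so can replacing the calls of the $j$-th block by one saturation of $Q_j$. Hence, if the plan is correct on $\Gamma_P$, successive saturation of $Q_1,\ldots,Q_T$ supports every $x_v$.

Each set $F_j=\{v\mid\rho_v\notin Q_j\}$ has at least $k$ elements. By Theorem~\ref{thm:ordered}, $P$ visits these sets in order except with probability at most $2^{-\gamma k}\leq2^{-c(N-\beta)}$. Whenever it does, Lemma~\ref{lem:execution} shows that the plan yields the wrong verdict.
\end{proof}

\begin{corollary}[Worst-case cost of splitting]
\label{cor:tight}
Let $1\leq\beta<N$. Every $N$-rule component of an admissible rule base has a correct $\beta$-plan that meets all three upper bounds below. Every correct $\beta$-plan for $C_N$ exceeds all three lower bounds.
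\[
\begin{array}{l|l|l}
\text{measure}&\text{lower bound}&\text{upper bound}\\
\hline
\text{rounds}&c(N-\beta)&6(N-\beta)\\
\text{calls}&cN(N-\beta)/\beta&12N(N-\beta)/\beta\\
\text{load}&cN(N-\beta)&6N(N-\beta)
\end{array}
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}. The probability in Theorem~\ref{thm:lower} is less than one, so a correct plan has load greater than $cN(N-\beta)$. A round has load at most $N$, and a call has load at most $\beta$.
\end{proof}

Thus the round-robin plan is worst-case optimal up to a constant factor in all three measures at once. Demand reasoning does not avoid the lower bound, since it already applies to the single verdict $\mathsf{compliant}$.

\subsection{Randomization and Limited Feedback}

A \emph{$t$-bit scheduler} builds a $\beta$-plan during execution. It may use random bits. It may also ask at most $t$ yes/no questions in total, chosen adaptively, about the evidence or the current configuration. Examples are termination tests and bits of an evidence-dependent cost estimate. The scheduler receives no other information about the evidence.

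\begin{corollary}[Information needed to beat round-robin]
\label{cor:feedback}
Suppose that a $t$-bit scheduler for $C_N$ yields the reference verdict with probability at least $1/2$ on every path evidence. Then some run has load at least $cN(N-\beta)$, or
\[
t\geq c(N-\beta)-1.
\]
If $t=0$, the first alternative holds.
\end{corollary}

\begin{proof}
Assume that every run has load less than $cN(N-\beta)$. Once the random bits are fixed, the answers determine the plan, so at most $2^t$ plans can occur. Under the distribution of Theorem~\ref{thm:lower}, the probability that at least one of them succeeds is at most $2^{t-c(N-\beta)}$. Averaging over the random bits gives $2^{t-c(N-\beta)}\geq1/2$. If $t=0$, this implies $c(N-\beta)\leq1$. Every run then has load less than $N$ and omits a rule, so no run succeeds, a contradiction.
\end{proof}

In particular, a scheduler that receives a bounded number of bits per round still needs $\Omega(N-\beta)$ rounds in the worst case. Some limit on its information is necessary. A scheduler that sees everything can call only single rules that add a new bit and then make one pass for diagnostics, at load at most $3N$. This is the principle of linear-time forward chaining \citep{dg}.

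The case $\beta=1$ also answers the sparse-graph question of \citet{eppstein} for randomized relaxation. The deterministic quadratic bound goes back to \citet{mt}.

\begin{corollary}[Randomized relaxation on sparse graphs]
\label{cor:relaxation}
For every $N\geq2$ there are a digraph with $N+1$ vertices and $O(N)$ arcs and a distribution on its $0/1$ weightings such that every fixed sequence of at most $cN(N-1)-N$ arc relaxations computes all distances from the source with probability at most $2^{-c(N-1)}$.
\end{corollary}

\begin{proof}
Orient every edge of $G_N$ both ways, and add a source with an arc to each vertex. Draw $P=v_1,\ldots,v_L$ as in Theorem~\ref{thm:lower} for $\beta=1$. Give weight $0$ to the arc from the source to $v_1$ and to the arcs $(v_i,v_{i+1})$, and weight $1$ to all others.

Given a relaxation sequence, form the $1$-plan that first calls every rule once and then calls $\rho_v$ for each relaxation of an arc into $v$, with one call per round. Its load is at most $cN(N-1)$. The tentative distance of $v_L$ becomes $0$ only if the weight-$0$ arcs are relaxed in path order. In that case the plan is correct on $\Gamma_P$. Theorem~\ref{thm:lower} bounds the probability of this event.
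\end{proof}

\end{document}
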